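# On the Test Error of Infinitely Wide Networks: A Two-Sided Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a training set merely cap the test error of a typical network that fits it, or does it reveal that error?

*Unless the margin is tiny, it reveals it.*

Bernstein & Yue (2021) bound from above the average test error of the neural network–Gaussian process (NNGP) posterior. This paper determines that error from both sides, with leading constant one. For every kernel, data distribution and sample size $n$, the error equals an explicit average of ratios of Gaussian orthant probabilities, up to a remainder $\tilde O\big((n\,y^T\Sigma^{-1}y)^{2/5}/n\big)$, with high probability. Here $\Sigma$ is the kernel matrix and $y$ is the label vector. No valid generalisation bound can improve on this one by more than twice the remainder, whereas the earlier bound can be loose by an arbitrarily large factor. The main tool is a PAC-Bayesian inequality whose prior is centred at a draw from the posterior. The method can also certify, from training data alone, that a particular function generalises strictly better than the posterior average.

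## 1 Introduction

The implicit bias of an architecture can be measured by averaging the population error over all networks that fit the training set $S$. For infinitely wide networks, Theorem 2 of Bernstein & Yue (2021) states that, with probability $1-\delta$, this average $\varepsilon_D(V_S)$ obeys

$$\ln\frac1{1-\varepsilon_D(V_S)}\le\frac{\mathcal C_0+\ln\frac{2n}\delta}{n-1}\le\frac{\frac n5+\mathcal C_1+\ln\frac{2n}\delta}{n-1}.\tag{1}$$

Here $e^{-\mathcal C_0}$ is the prior probability of fitting $S$, and

$$\mathcal C_1=\sqrt[n]{\det\Sigma}\,\Big[\big(\tfrac12-\tfrac1\pi\big)\operatorname{tr}\Sigma^{-1}+\tfrac1\pi y^T\Sigma^{-1}y\Big].$$

Inequality 1 gives no indication of its own slack. To separate that slack from the implicit bias of gradient descent, its authors turned to a holdout set. They also pointed out that existing bounds do not show an advantage for a specially chosen solution over a typical one. Showing such an advantage requires a lower bound on the typical error.

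This paper supplies matching upper and lower bounds. Its contributions are as follows:

Section 3 *Measuring the Bias of Architecture.* The average error is shown to equal a function of $(\Sigma,y)$, up to an analytical remainder (Theorem 3). The only assumption on the data is that it is iid.

Section 4 *Testing for Slack.* On a noisy task, the new bound converges to the true error and Inequality 1 does not. The stability estimate behind the new bound is shown to have the optimal exponent.

Section 5 *Beating the Average.* A certificate is given for the advantage of the posterior's centre of mass over a typical solution.

## 2 Related Work

**Upper bounds for Gaussian process classifiers** Inequality 1 descends from McAllester (1998), Seeger (2002) and Valle-Pérez et al. (2019). Bernstein et al. (2022) transfer it to kernel interpolators at the price of a factor $e$, and Chugg et al. (2023) make Seeger's bound uniform in time. For the support vector machine with margin $1/R$, Hanneke & Kontorovich (2021) obtain the optimal worst-case rate $(R^2+\ln\frac1\delta)/n$. None of these results bounds the error from below on the problem at hand.

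**Tight bounds and cross-validation** The centre of this paper's interval is a leave-$k$-out estimate. Opper & Winther (2000) study leave-one-out estimates for Gaussian process classifiers by mean field approximation. That stable algorithms admit accurate estimates goes back to Rogers & Wagner (1978), while Gastpar et al. (2024) show that certain unstable algorithms admit no tight bound at all. Garatti & Campi (2022) give two-sided bounds for the optimisers of non-degenerate convex programs. The difficulty here is to *prove* stability for a posterior with hard constraints, under a discontinuous loss and arbitrary data. The last step of the proof adapts the dyadic decomposition of Bousquet et al. (2020).

**Typical interpolators** Theisen et al. (2021) conjecture that test errors concentrate over the solution space, and they prove this for equicorrelated data. Chen & El Alaoui (2026) prove a large deviation principle for two Gaussian data models. Those results compute the error from a model of the data, whereas this paper reads it from the sample.

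**Data-dependent priors** Catoni (2007) and Rivasplata et al. (2020) use Gibbs distributions as PAC-Bayes priors. Lemma 2 pursues the same aim of localisation by a different route, namely a correlation inequality.

## 3 Measuring the Bias of Architecture

This section derives the two-sided bound. All proofs are in Appendix A.

### 3.1 Preliminary Notation

Under the prior $\mathbb P$, the weights $w=(w_1,w_2,\dots)$ are iid standard normal. The network output is $f(x;w)=\sum_jw_j\phi_j(x)$, for a measurable feature map $\phi$ into the unit sphere of $\ell^2$. The output is set to zero where the series diverges. Rescaling outputs changes no signs, so this covers every centred Gaussian process with positive variance and a separable feature space, including the relu NNGP.

For an example $z=(x,y)$ with $y=\pm1$, write $a_z=y\phi(x)$ and $w(z)=yf(x;w)$. Say that $w$ *fits* $z$ if $w(z)>0$. The population error $\varepsilon_D(w)$ is the probability that $w$ fails to fit $z\sim D$.

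The training set $S=(z_1,\dots,z_n)$ is drawn iid from $D$. Its kernel matrix is $\Sigma_{ij}=\langle\phi(x_i),\phi(x_j)\rangle$. The *solution space* $V_S$ consists of the weights that fit every $z_i$, and the *posterior* is $Q_S=\mathbb P[\,\cdot\mid V_S]$. Statements about $Q_S$ are understood to hold vacuously when $\mathbb P[V_S]=0$.

For a distribution $Q$ over weights, let $p_Q(z)=Q[w(z)\le0]$, and abbreviate $p_S=p_{Q_S}$. The quantity of interest is

$$\varepsilon_D(V_S)=\mathbb E_{w\sim Q_S}\,\varepsilon_D(w)=\mathbb E_{z\sim D}\,p_S(z).$$

Finally, $\|\cdot\|_1$ is the $L^1(D)$ norm, and $\lesssim$ hides a universal constant.

### 3.2 Surface Area of the Solution Space

Inequality 1 depends on the volume of $V_S$, through $\mathcal C_0=\ln(1/\mathbb P[V_S])$. The new bound depends on the ratio of surface area to volume. Define the inverse margin and a new complexity measure:

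$$R=\min\{\|h\|:\langle h,a_{z_i}\rangle\ge1\text{ for all }i\},\qquad \mathcal C_2=R^2\min\{2\mathcal C_0,\operatorname{rank}\Sigma\}.$$

Deleting training points cannot increase $\mathcal C_0$ or $\mathcal C_2$. When $\Sigma$ is invertible, taking $h$ to be the minimum norm interpolator of the labels gives

$$\mathcal C_2\le n\,y^T\Sigma^{-1}y.\tag{2}$$

**Lemma 1** (Relaxing the constraints). *For every $s\ge0$,*

$$\mathbb P[w(z_i)>-s\text{ for all }i]\le\mathbb P[V_S]\,e^{s\sqrt{\mathcal C_2}}.\tag{3}$$

*Moreover, there are $\lambda_1,\dots,\lambda_n\ge0$ with $\sum_i\lambda_i\le\sqrt{\mathcal C_2}$ such that, for every nonempty set $J$ of training indices,*

$$\mathrm{KL}(Q_S\|Q_{S\setminus J})=\ln\frac{\mathbb P[V_{S\setminus J}]}{\mathbb P[V_S]}\le4\Big(\sum_{i\in J}\lambda_i\Big)^2+\ln(8|J|).\tag{4}$$

At $s=\sqrt{2\ln2n}$, a union bound makes the left side of Inequality 3 at least $1/2$. Therefore

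$$\mathcal C_0\le\ln2+\sqrt{2\mathcal C_2\ln2n}.\tag{5}$$

### 3.3 PAC-Bayes Theory with a Moving Prior

The starting point is a standard sharpening of the theorem of McAllester (1998).

**Theorem 1** (Volume bound). *With probability at least $1-\delta$,*

$$\varepsilon_D(V_S)\le\ln\frac1{1-\varepsilon_D(V_S)}\le\frac{\mathcal C_0+\ln\frac1\delta}n.$$

This bound pays for the whole distance from prior to posterior. The next lemma allows the prior to be recentred at a posterior draw, at a cost of only $\ln(e\sqrt n)$. Define

$$d(w,v)=\Pr_{z\sim D}[w\text{ fits }z\text{ and }v\text{ does not}].$$

**Lemma 2** (Recentring). *Fix a Markov kernel $\pi$ on weight space. Let $Q_S\otimes\pi$ be the law of $(w,v)$ when $w\sim Q_S$ and $v\sim\pi_w$. With probability at least $1-\delta$, every distribution $\Gamma$ on pairs $(w,v)$ with $v\in V_S$ satisfies*

$$n\,\mathbb E_\Gamma\,d(w,v)\le\mathrm{KL}(\Gamma\,\|\,Q_S\otimes\pi)+\ln\frac{e\sqrt n}\delta.$$

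The lemma holds for any prior, Gaussian or not. The intuition is that a given solution $w$ is more likely to be drawn when it has fewer rivals. So conditioning on $w$ being drawn only makes the training set more likely to rule out a rival $v$.

For Gaussian priors, Lemmas 1 and 2 combine to show that the posterior's predictions are hard to move.

**Theorem 2** (Stability of the posterior). *With probability at least $1-\delta$, for every $A\ge1$ and every $Q$ with $\mathrm{KL}(Q\|Q_S)\le A$,*

$$\|p_Q-p_S\|_1\le\frac2n\Big[2A+4\sqrt[3]{A\,\mathcal C_2\ln(n+1)}+\ln\frac{6n^{3/2}}\delta\Big].\tag{6}$$

### 3.4 Population Error via Ratios of Orthant Probabilities

Let $J$ be a uniformly random set of $k$ training indices, and let $i$ be uniform in $J$. Define

$$\hat\varepsilon_k=\mathbb E_{J,i}\;p_{S\setminus J}(z_i)=1-\mathbb E_{J,i}\,\frac{\mathbb P[V_{(S\setminus J)\cup z_i}]}{\mathbb P[V_{S\setminus J}]}.\tag{7}$$

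Each volume is a Gaussian orthant probability, so $\hat\varepsilon_k$ depends only on $(\Sigma,y)$. It is also the probability that a draw from $Q_{S\setminus J}$ misclassifies $z_i$. It can therefore be estimated by sampling truncated Gaussians, without evaluating any exponentially small volume.

The following is the main result.

**Theorem 3** (Two-sided bound for an infinitely wide network). *There is a universal constant $c$ with the following property. Fix any feature map, any distribution $D$, any $n\ge2$ and any $\delta\in(0,1)$. Set*

$$\ell=\ln\frac{2n}\delta,\qquad B=\max\Big\{1,\frac{\mathcal C_2}\ell\Big\},\qquad k=\max\Big\{1,\Big\lfloor\frac n{2B^{2/5}}\Big\rfloor\Big\},\qquad r=\frac{\ell B^{2/5}}n.$$

*Then, with probability at least $1-\delta$ over $S$,*

$$\big|\varepsilon_D(V_S)-\hat\varepsilon_k\big|\le c\,r\le c\,\frac{\mathcal C_2^{2/5}\ell^{3/5}+\ell}n.\tag{8}$$

*On the same event, $|\varepsilon_D(w)-\hat\varepsilon_k|\le cr$ for all solutions $w$ outside a set of posterior probability at most $\delta$.*

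Two regimes illustrate the size of the remainder.

First, suppose that $y^T\Sigma^{-1}y=O(n)$. This holds for any labels, even random ones, if the eigenvalues of $\Sigma$ are bounded away from zero. Then $r=\tilde O(n^{-1/5})$ by Inequality 2. More generally, $r\to0$ whenever $R^2=o((n/\ell)^{3/2})$. Margin bounds of order $R^2/n$ are already vacuous at $R^2=n$.

Second, suppose that the margin is large. Inequality 5 implies $\mathcal C_0\lesssim R^2\ell$, and so

$$r\lesssim\frac{\ell\,(R^2)^{4/5}}n.$$

The usual margin complexity $R^2$ thus enters only the remainder, and with a power below one.

## 4 Testing for Slack

This section compares Theorem 3 with other bounds, first in general and then on two analytically tractable tasks.

### 4.1 Comparison with Other Bounds

Apply Theorems 1 and 3 at level $\delta/2$ each, and keep the smaller upper bound. The result is never worse than Inequality 1 at level $\delta$.

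Now let $U(S)$ be *any* upper bound on $\varepsilon_D(V_S)$ that holds with probability $1-\delta$. The lower half of Inequality 8 shows that $\hat\varepsilon_k+cr\le U(S)+2cr$ with probability at least $1-2\delta$. This is a guarantee for each kernel and distribution separately.

The slack in Inequality 1 can also be located. Factorise $\mathbb P[V_S]$ along a random ordering of $S$, as in Fong & Holmes (2020), and apply Jensen's inequality. This gives

$$\mathcal C_0\ge\sum_{j=1}^n\ln\frac1{1-\hat\varepsilon_j}.$$

So $\mathcal C_0/n$ pays for the entire learning curve, and does so in logarithmic loss. Theorem 3 uses one point near the end of that curve. The closed form in Inequality 1 has a further limitation. The AM–GM inequality gives $\mathcal C_1\ge(\frac12-\frac1\pi)n$, so the rightmost expression never falls below $0.38$.

### 4.2 A Task with Noisy Labels

Let the inputs be uniform on $n^3$ mutually orthogonal vectors. Let each label be $-1$ with probability $\eta\in(0,1)$, independently of the input. A relu NNGP of fixed depth at least two gives distinct inputs a common correlation $\rho\in(0,1)$, so

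$$f(x)=\sqrt\rho\,w_0+\sqrt{1-\rho}\,w_x.$$

Given $w_0$, the outputs are independently negative with some probability $\vartheta$, whose prior has full support in $[0,1]$.

With probability tending to one, the training inputs are distinct. If $m$ labels are negative, then $\mathbb P[V_S]=\mathbb E\,\vartheta^m(1-\vartheta)^{n-m}$. Since $m/n\to\eta$, Laplace's principle shows that the posterior of $\vartheta$ concentrates at $\eta$, and that $\mathcal C_0/n$ tends to the binary entropy $H(\eta)$. Hence $\varepsilon_D(V_S)\to2\eta(1-\eta)$.

Since $\Sigma=(1-\rho)\mathbb I+\rho\mathbf 1\mathbf 1^T$, direct computation gives

$$\mathcal C_1/n\to\tfrac12-\tfrac1\pi+\tfrac4\pi\eta(1-\eta),\qquad\mathcal C_2\le n^2/(1-\rho).$$

With $\delta=1/n$, the resulting bounds on $\varepsilon_D(V_S)$ have the following limits in probability:

| $\eta$ | via $\mathcal C_1$ | via $\mathcal C_0$ | Theorem 3 | true error |
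|---|---|---|---|---|
| 0.1 | 0.391 | 0.278 | 0.180 | 0.180 |
| 0.01 | 0.326 | 0.054 | 0.020 | 0.020 |
| 0.001 | 0.318 | 0.008 | 0.002 | 0.002 |

As $\eta\to0$, even the exact $\mathcal C_0$ bound is loose by a factor asymptotic to $\frac12\ln(1/\eta)$.

### 4.3 A Task on which Solutions Disagree

The cube root in Theorem 2 is necessary.

**Proposition 1** (Lower bound). *There is a universal $c_0>0$ with the following property. For integers $N\ge2$ and $n$ with $N+3\le n/(4\ln n)$, there are a feature map and a distribution for which, with probability at least $1/(4N)$:*

1. *$\mathcal C_2\le32N^3$;*
2. *$V_S$ has two subsets, each of posterior probability at least $c_0$, such that every population error on one exceeds every population error on the other by at least $N/(54n)$.*

Take $\delta=\frac12\min\{c_0,1/(4N)\}$, so that $\ell\lesssim\ln n$, and let $Q$ be the posterior conditioned on either subset. It follows that the exponent $1/3$ of $\mathcal C_2$ in Theorem 2 cannot be lowered. Likewise, in the statement of Theorem 3 about individual solutions, no choice of estimator can bring the exponent below $1/3$.

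## 5 Beating the Average

Bernstein & Yue (2021) observe experimentally that functions far along a ray in $V_S$ outperform typical solutions. This section certifies such an advantage for the ray through the centre of mass $\mu=\mathbb E_{Q_S}w$. Bernstein et al. (2022) bound $\varepsilon_D(\mu)$ by $e$ times the average error, using Grünbaum's inequality. Combining their observation with the present method gives a bound that can lie below the average error.

Let $\chi(p)=\min\{1,\max\{0,2ep-1\}\}$ and $\hat\chi_k=\mathbb E_{J,i}\,\chi(p_{S\setminus J}(z_i))$.

**Corollary 1** (Certified advantage). *In the setting of Theorem 3, there is a universal constant $c'$ such that, with probability at least $1-2\delta$, both $|\mathbb E_z\chi(p_S(z))-\hat\chi_k|\le c'r$ and*

$$\varepsilon_D(V_S)-\varepsilon_D(\mu)\ge\hat\varepsilon_k-\hat\chi_k-2c'r.$$

On the task of Section 4.2, $p_S(z)$ tends to $\eta$ on fresh positive examples and to $1-\eta$ on fresh negative ones. For $\eta\le1/(2e)$, this gives $\hat\chi_k\to\eta$. The training set then certifies that $\mu$ asymptotically attains the Bayes error $\eta$, while a typical solution errs at the larger rate $2\eta(1-\eta)$.

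## 6 Discussion and Conclusion

This paper has replaced an upper bound on the error of the NNGP posterior with an interval. The interval is valid for all iid data at every sample size, and its width tends to zero well beyond the range of margin bounds.

Several limitations remain. The centre of the interval requires Monte Carlo evaluation, as $\mathcal C_0$ does. The constant $c$ has not been optimised, and no numerical advantage is claimed at small sample sizes. The best exponent of $\mathcal C_2$ in Theorem 3 is only shown to lie between $1/3$ and $2/5$, and the lower bound concerns individual solutions. Corollary 1 treats the ray through the centre of mass, and not the ray through the labels used by Bernstein & Yue. Finally, Lemma 2 holds at finite width, but Theorem 2 uses convexity of the solution space. Extending it to finite networks is a natural next step.

## Appendix A Proofs

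Throughout, $Z(S)=\mathbb P[V_S]$ and $\Lambda=\sqrt{\mathcal C_2}$.

### A.1 Gaussian Measure on the Solution Space

Let $E$ be the span of $a_{z_1},\dots,a_{z_n}$, which has dimension $\operatorname{rank}\Sigma$. Under $Q_S$, the component of $w$ in $E$ is a standard Gaussian conditioned on an open convex cone. The remaining component is independent of it and keeps its prior law.

A standard Gaussian conditioned on a convex set is a 1-Lipschitz image of the standard Gaussian (Caffarelli, 2000). Extend this map by the identity off $E$. The resulting map $T$ pushes $\mathbb P$ to $Q_S$ and does not increase $\ell^2$ distances. This yields two standard facts, which also hold for the empty training set.

**(Concentration)** For every $z$ and $s\ge0$, $\;Q_S[w(z)\le\mathbb E_{Q_S}w(z)-s]\le e^{-s^2/2}$.

**(Transport)** For every $Q$ with finite $\mathrm{KL}(Q\|Q_S)$, some coupling of $w\sim Q$ and $w'\sim Q_S$ has $\mathbb E\|w-w'\|^2\le2\,\mathrm{KL}(Q\|Q_S)$.

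The first fact is Gaussian concentration for Lipschitz functions. With $\mathbb P$ in place of $Q_S$, the second is the inequality of Talagrand (1996). The general case follows by applying that inequality to the measure with density $(dQ/dQ_S)\circ T$ relative to $\mathbb P$, and pushing the coupling forward by $T$.

*Proof of Lemma 1.* Work in $E$. For $t\in\mathbb R^n$, define

$$\psi(t)=\ln\mathbb P[w(z_i)>-t_i\text{ for all }i].$$

This function is nondecreasing and finite near $0$. It is concave, because marginals of log-concave functions are log-concave (Prékopa, 1973).

Let $\mu$ be the mean of $Q_S$. Transport relative to the prior gives $\|\mu\|^2\le2\mathcal C_0$. Conditioning on a cone preserves the law of $\|w\|$, so also $\|\mu\|^2\le\dim E$. Hence $R\|\mu\|\le\Lambda$.

Let $h\in E$ attain the minimum defining $R$. If $s\ge0$ and $w(z_i)>-s$ for all $i$, then $w+sh\in V_S$. So

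$$e^{\psi(s\mathbf 1)}\le\mathbb P[V_S-sh]=Z(S)\,\mathbb E_{Q_S}e^{s\langle w,h\rangle-s^2R^2/2},$$

with equality at $s=0$. The derivative of $\psi$ at $0$ in direction $\mathbf 1$ is therefore at most $\langle\mu,h\rangle\le\Lambda$.

At an interior point, a directional derivative of a concave function is attained by a supergradient. So there is $\lambda$ with $\sum_i\lambda_i\le\Lambda$ and

$$\psi(t)\le\psi(0)+\langle\lambda,t\rangle\quad\text{for all }t.\tag{9}$$

Monotonicity of $\psi$ forces $\lambda\ge0$. Setting $t=s\mathbf 1$ proves Inequality 3.

Next, write $K=\mathrm{KL}(Q_S\|Q_{S\setminus J})$ and $\lambda_J=\sum_{i\in J}\lambda_i$. By Transport, the mean $\mu'$ of $Q_{S\setminus J}$ lies within $\sqrt{2K}$ of $\mu$. Since $\langle\mu,a_{z_i}\rangle\ge0$, it follows that $\langle\mu',a_{z_i}\rangle\ge-\sqrt{2K}$.

Put $s=\sqrt{2K}+\sqrt{2\ln(2|J|)}$. Concentration and a union bound over $J$ give $e^{\psi(s\mathbf 1_J)}\ge Z(S\setminus J)/2$. Now apply Inequality 9, and then use $\lambda_J\sqrt{2x}\le\lambda_J^2+x/2$ twice:

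$$K\le\ln2+s\lambda_J\le\ln2+2\lambda_J^2+\tfrac12K+\tfrac12\ln(2|J|).$$

Rearranging proves Inequality 4. □

### A.2 Changes of Measure

*Proof of Theorem 1.* A fixed $w$ lies in $V_S$ with probability $(1-\varepsilon_D(w))^n$. So $\int_{V_S}(1-\varepsilon_D(w))^{-n}\,d\mathbb P$ has mean at most one. By Jensen's inequality, this integral is at least $Z(S)(1-\varepsilon_D(V_S))^{-n}$. Markov's inequality completes the proof. □

The next proof uses the Harris–FKG inequality: a bounded increasing function and a bounded decreasing function of a Poisson process have nonpositive covariance (Last & Penrose, 2017, Theorem 20.4).

*Proof of Lemma 2.* For a finite dataset $\Pi$, define

$$M(\Pi)=\frac1{Z(\Pi)}\iint\mathbb I[w,v\in V_\Pi]\,e^{n\,d(w,v)}\,\pi_w(dv)\,\mathbb P(dw),$$

with $M(\Pi)=0$ if $Z(\Pi)=0$. Let $\Pi$ be a Poisson process of intensity $nD$. For $L>0$, put $F_L=\min\{L,1/Z(\Pi)\}$. This function increases when points are added.

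Fix $(w,v)$ and condition on $w\in V_\Pi$. Then $\Pi$ is a Poisson process with intensity $nD$ restricted to the examples that $w$ fits. The event $v\in V_\Pi$ is decreasing, and it has conditional probability $e^{-n\,d(w,v)}$. By Harris–FKG,

$$e^{n\,d(w,v)}\,\mathbb E\big[F_L\,\mathbb I[w,v\in V_\Pi]\big]\le\mathbb E\big[F_L\,\mathbb I[w\in V_\Pi]\big].$$

Integrate over $(w,v)\sim\mathbb P\otimes\pi$. The right side becomes $\mathbb E[F_LZ(\Pi)]\le1$. Letting $L\to\infty$ gives $\mathbb EM(\Pi)\le1$.

The process has exactly $n$ points with probability $e^{-n}n^n/n!\ge1/(e\sqrt n)$, and it is then distributed as $S$. So $\mathbb EM(S)\le e\sqrt n$, and $M(S)\le e\sqrt n/\delta$ with probability at least $1-\delta$. Finally, the Donsker–Varadhan inequality gives

$$n\,\mathbb E_\Gamma d\le\mathrm{KL}(\Gamma\|Q_S\otimes\pi)+\ln M(S)$$

for every $\Gamma$ under which $v\in V_S$. □

*Proof of Theorem 2.* **The kernels.** Let $g$ be an independent draw from $\mathbb P$, and let $\tau=j^{-1/2}$ for some $j\in\{1,\dots,n\}$. Write $\mathbb P_u$ for the conditional law of $w\sim\mathbb P$ given $w+\tau g=u$.

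Define $\pi_w$ by forming $u=w+\tau g$ and then drawing $v\sim\mathbb P_u$. This is one step of the proximal sampler of Lee et al. (2021), applied to the prior. The measure $\mathbb P\otimes\pi$ is symmetric in $(w,v)$. Apply Lemma 2 at level $\delta/n$ to each of these $n$ kernels.

**The coupling.** By Transport, couple $w\sim Q$ and $w'\sim Q_S$ so that $\mathbb E\|w-w'\|^2\le2A$. Set $u=w'+\tau g$, and draw $v\sim\mathbb P_u[\,\cdot\mid V_S]$. This is the conditional law of $w'$ given $u$, so $v\sim Q_S$. Let $\Gamma$ be the law of $(w,v)$.

Apply data processing, followed by the chain rule along $(w,u,v)$. By convexity of KL, the step from $w$ to $u$ costs at most $\mathbb E\|w-w'\|^2/(2\tau^2)$. Thus

$$\mathrm{KL}(\Gamma\|Q_S\otimes\pi)\le A+\frac A{\tau^2}+I,\qquad I=\mathbb E\ln\frac1{\mathbb P_u[V_S]}.$$

**Bounding $I$.** Let $\nu$ be the law of $\sqrt{1+\tau^2}\,g$. The law of $u$ has density $\mathbb P_u[V_S]/Z(S)$ relative to $\nu$. Put $s(u)=\max\{0,-u(z_1),\dots,-u(z_n)\}$. Inequality 3 gives $\nu[s<t]\le Z(S)e^{\Lambda t}$ for $t>0$. By Jensen's inequality,

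$$I-2\Lambda\,\mathbb Es(u)\le\ln\mathbb E\frac{e^{-2\Lambda s(u)}}{\mathbb P_u[V_S]}\le\ln\frac{\mathbb E_\nu e^{-2\Lambda s}}{Z(S)}\le\ln\int_0^\infty2\Lambda e^{-2\Lambda t}e^{\Lambda t}\,dt=\ln2.$$

Since $w'\in V_S$, one has $s(u)\le\tau s(g)$. The Gaussian maximal inequality gives $\mathbb Es(g)\le\sqrt{2\ln(n+1)}$. So with $b=\sqrt{2\mathcal C_2\ln(n+1)}$,

$$\mathrm{KL}(\Gamma\|Q_S\otimes\pi)\le A+Aj+2b/\sqrt j+\ln2.$$

Choose $j=\lceil(b/A)^{2/3}\rceil$. If $j>n$, then $(Ab^2)^{1/3}>n$ and Inequality 6 is trivial. Otherwise the divergence is at most $2A+3(Ab^2)^{1/3}+\ln2$.

**Both directions.** The coupling $\Gamma$ lives on $V_S\times V_S$. On this set, $Q_S\otimes\pi$ equals the symmetric measure $(\mathbb P\otimes\pi)/Z(S)$. Swapping the coordinates of $\Gamma$ therefore leaves the divergence unchanged. So Lemma 2 bounds both terms on the right of

$$\|p_Q-p_S\|_1\le\mathbb E_\Gamma\,d(w,v)+\mathbb E_\Gamma\,d(v,w).$$

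Inequality 6 follows, because $3\sqrt[3]2<4$ and $2e<6$. □

### A.3 From Stability to a Two-Sided Bound

*Proof of Theorem 3.* For an ordered sample, let $S^j$ be the sample with its last $j$ points deleted. Write $p_j=p_{S^j}$, taken to be zero if $Z(S^j)=0$, and write $\varepsilon_j=\mathbb E_zp_j(z)$. For a function $F$ on examples, put

$$M_jF=\frac1j\sum_{i>n-j}F(z_i)-\mathbb E_zF(z).$$

**Good orderings.** Let $\delta'=\delta/(4n^2)$, so that $\ln(1/\delta')\lesssim\ell$. Suppose that $|F|\le1$ and that $F$ is determined by $S^j$. Then $F$ has variance at most $\|F\|_1$. Bernstein's inequality, applied conditionally on $S^j$, shows that with probability at least $1-\delta'$,

$$|M_jF|\lesssim\sqrt{\|F\|_1\,\ell/j}+\ell/j.\tag{10}$$

Call the ordered sample *good* if the following hold for every $1\le j\le n/2$:

- the conclusions of Theorems 1 and 2 for $S^j$, at level $\delta'$;
- Inequality 10 for $F=p_j$;
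- Inequality 10 for $F=p_j-p_{2j}$, provided that $2j\le n/2$.

An ordered sample is bad with probability at most $2n\delta'=\delta/(2n)$. Every fixed reordering of $S$ has the same law as $S$. So by Markov's inequality, with probability at least $1-\delta/2$, at most a fraction $1/n$ of the orderings of $S$ are bad.

Fix such an $S$ with $Z(S)>0$, for which Theorem 2 also holds at level $\delta/2$. The rest of the argument is deterministic, with $\mathbb E_\sigma$ denoting the average over orderings. If $B^{2/5}>n/2$, then $r>1/2$ and the theorem is trivial. Otherwise,

$$\frac n{4B^{2/5}}\le k\le\frac n{2B^{2/5}}.\tag{11}$$

**The effect of deleting $j$ points.** Let $k\le j\le n/2$, and let $J$ index the last $j$ points. Put $A_j=\ell+\mathrm{KL}(Q_S\|Q_{S^j})$. Inequalities 4 and 5 give

$$A_j\lesssim\lambda_J^2+\ell,\qquad A_j\le\ell+\mathcal C_0\lesssim\ell\sqrt B.$$

For a good ordering, apply Theorem 2 to $S^j$ with $Q=Q_S$. Since $\mathcal C_2(S^j)\le\ell B$ and $n-j\ge n/2$,

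$$n\|p_j-p_S\|_1\lesssim A_j+(A_j\ell^2B)^{1/3}\lesssim(A_j\ell^2B)^{1/3}.$$

Now $\mathbb E_\sigma\lambda_J\le(j/n)\sqrt{\ell B}$, and Inequality 11 gives $j^2B/n^2\ge1/16$. Jensen's inequality therefore yields $\mathbb E_\sigma A_j^{1/3}\lesssim(\ell j^2B/n^2)^{1/3}$. Adding the contribution of the bad orderings,

$$\mathbb E_\sigma\|p_j-p_S\|_1\lesssim\frac\ell n\Big(\frac{jB}n\Big)^{2/3}+\frac1n\lesssim\Big(\frac jk\Big)^{2/3}r.\tag{12}$$

In particular, $|\mathbb E_\sigma\varepsilon_k-\varepsilon_D(V_S)|\lesssim r$.

**Summing over dyadic scales.** It remains to bound $G_k$, where

$$G_j=\hat\varepsilon_j-\mathbb E_\sigma\varepsilon_j=\mathbb E_\sigma M_jp_j.$$

Given $S^{2j}$, the last $2j$ points appear in uniformly random order. Hence $\mathbb E_\sigma M_jp_{2j}=G_{2j}$, and so

$$G_j-G_{2j}=\mathbb E_\sigma M_j(p_j-p_{2j}).$$

Take $j=2^ik$ with $2j\le n/2$. Inequality 11 gives $\ell/j\le4r\,2^{-i}$. Inequality 12 and the triangle inequality give $\mathbb E_\sigma\|p_j-p_{2j}\|_1\lesssim2^{2i/3}r$. By Inequality 10 and Jensen's inequality,

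$$|G_j-G_{2j}|\lesssim\sqrt{2^{2i/3}r\cdot2^{-i}r}+2^{-i}r+\frac1n\lesssim2^{-i/6}r+\frac1n.$$

The doubling ends at some $m\in(n/4,n/2]$. For a good ordering, Theorem 1 gives $\|p_m\|_1\lesssim(\mathcal C_0+\ell)/n\lesssim\ell\sqrt B/n$. Inequality 10 then gives $|G_m|\lesssim\ell B^{1/4}/n\le r$.

There are at most $\log_2n$ scales, so $|G_k|\lesssim r+(\log_2n)/n\lesssim r$. This proves Inequality 8.

**Individual solutions.** Suppose that the set $\{w:\varepsilon_D(w)>\varepsilon_D(V_S)+t\}$ has posterior probability above $\delta/2$. Conditioning on this set gives a distribution $Q$ with $\mathrm{KL}(Q\|Q_S)\le\ell$ and $\|p_Q-p_S\|_1\ge t$. Theorem 2 then forces $t\lesssim\ell B^{1/3}/n\le r$. The lower tail is handled identically. Together with Inequality 8, this proves the last claim. □

*Proof of Corollary 1.* The function $\chi$ takes values in $[0,1]$, is $2e$-Lipschitz, and vanishes at zero. Hence

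$$\|\chi\circ p_j-\chi\circ p_S\|_1\le2e\|p_j-p_S\|_1,\qquad\|\chi\circ p_j\|_1\le2e\|p_j\|_1.$$

Repeat the proof of Inequality 8, using $\chi\circ p_j$ in place of $p_j$ in Inequality 10 and in the definition of $G_j$. This gives $|\mathbb E_z\chi(p_S(z))-\hat\chi_k|\lesssim r$ with probability at least $1-\delta$.

Under $Q_S$, the variable $w(z)$ is log-concave with mean $\mu(z)$. By Grünbaum's inequality, a log-concave variable is at most its mean with probability at least $1/e$ (Caplin & Nalebuff, 1991). So $\mu(z)\le0$ implies $p_S(z)\ge1/e$, and then $\chi(p_S(z))=1$. Thus $\varepsilon_D(\mu)\le\mathbb E_z\chi(p_S(z))$. Combining this with Inequality 8 completes the proof. □

### A.4 The Lower Bound

*Proof of Proposition 1.* **The task.** Use weights $(w_0,w_*,w_1,\dots,w_N)$, and make every label $+1$. The feature vectors are the normalised coefficient vectors of the following linear forms, where the integer $a\in[0,N/2]$ is chosen below.

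- *Rare:* $w_j-w_*$ for $1\le j\le N$, each with probability $1/(4n)$.
- *Frequent:* $w_1,\dots,w_N$, $\;w_*$, $\;w_0-Nw_*$ and $w_0+aw_*-\sum_{j=1}^Nw_j$, sharing the remaining probability equally.

Some frequent example is missing from $S$ with probability at most $(N+3)e^{-3n/(4(N+3))}\le n^{-2}\le1/4$. The number of distinct rare examples in $S$ has mean at most $N/4$, so it exceeds $N/2$ with probability at most $1/2$.

The law of which examples appear does not depend on $a$, and $a$ has at most $N$ possible values. So $a$ can be chosen such that, with probability at least $1/(4N)$, the sample contains all frequent examples and exactly $a$ distinct rare ones. Fix such a sample.

**The solution space.** Every solution has $w_0>0$. Put $\xi_j=Nw_j/w_0$ and $t=Nw_*/w_0$. Let $s_j=\xi_j-t$ if rare example $j$ was seen, and let $s_j=\xi_j$ otherwise. The constraints become

$$s_j>0,\qquad\sum_js_j<N,\qquad0<t<1.$$

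Consider the solution with $w_0=1$ and $t=s_1=\dots=s_N=1/2$. Its squared norm is at most $2$, and its inner product with every training feature vector is at least $1/(2\sqrt2N)$. So $R^2\le16N^2$, and $\mathcal C_2\le16N^2(N+2)\le32N^3$.

**The posterior.** Let $U$ be the uniform distribution on the above product of a simplex and an interval. Ratios of standard Gaussians to a common Gaussian denominator have a multivariate Cauchy law. So the posterior density relative to $U$ is proportional to

$$\omega=\Big(1+\frac{\|\xi\|^2+t^2}{N^2}\Big)^{-(N+2)/2}\le1.$$

Under $U$, each $s_j/N$ is $\mathrm{Beta}(1,N)$, so $\mathbb E_Us_j^2\le2$. Using $\xi_j^2\le2s_j^2+2$ and $N\ge2$,

$$\mathbb E_U\ln(1/\omega)\le\mathbb E_U(\|\xi\|^2+t^2)/N\le7.$$

By Jensen's inequality, any event $G$ has posterior probability at least $\int_G\omega\,dU\ge U[G]\,e^{-7/U[G]}$. It therefore suffices to find two suitable events whose $U$-probabilities are bounded below by a universal constant.

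**The errors.** Let $F$ be the fraction of unseen rare examples $j$ with $s_j\le t$. Then

$$\varepsilon_D(w)=\frac{(N-a)F}{4n},\qquad\mathbb E_U[F\mid t]=1-(1-t/N)^N\in[1-e^{-t},\,t].$$

If $t\le1/20$, Markov's inequality gives $F\le1/10$ with conditional probability at least $1/2$. If $t\ge\ln2$, then $F\in[0,1]$ has conditional mean at least $1/2$, so $F\ge1/4$ with conditional probability at least $1/3$.

Both $\{F\le1/10\}$ and $\{F\ge1/4\}$ thus have $U$-probability at least $1/40$. The population errors on these two events differ by at least $\frac3{20}\cdot\frac{N/2}{4n}\ge\frac N{54n}$. □
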